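\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cD{\mathcal{D}}
\def\cP{\mathcal{P}}
\def\eps{\epsilon}
\allowdisplaybreaks

\begin{document}

\title{\bf Nearly Minimax Matching for Group Average Treatment Effects under Bounded Convex Outcome Models and an Unmodeled Propensity Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matching is an attractive way to estimate group average treatment effects (GATEs), because it neither divides by propensity scores nor extrapolates. Its bias can be large, however, and the usual correction brings extrapolation back. We show that extrapolation is unnecessary in the minimax sense, up to logarithmic factors. Suppose that treatment is unconfounded, outcomes are bounded, and the outcome regressions lie in a known convex class of dimension at least two. The propensity score and the covariate distribution are restricted only by an overlap function $\Omega$, which must allow all propensity scores in $[1/4,3/4]$ and may allow arbitrarily extreme ones. For every such class and every such $\Omega$, the minimax error in a subgroup of $n$ units is, up to logarithmic factors,
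\[
\max_{1\le m\le n}\ (\eps_m+m^{-1/2})\,\Omega(m/n),
\]
where $\eps_m$ is the largest margin at which the class shatters $m$ points. The bound is attained by matching for balance, with nonnegative weights computed without the outcomes, the propensity score or $\Omega$. We obtain the corresponding rate for a continuous subgroup variable with smoothness at most two. We also determine the value of knowing the propensity score. The worst-case factor by which it lowers the risk, down to the level $n^{-1/2}$, is $1+\max_{m\le n}\sqrt m\,\eps_m$, again up to logarithms. The constants in the lower bounds are proportional to $\eps_2$.
\end{abstract}

\noindent{\bf Keywords}: Causal Inference, Fat-Shattering Dimension, Matching, Minimax Rate, Overlap

\section{Introduction}

Treatment decisions are often tailored to one or two characteristics, such as age, while confounding must be removed using many more. Let $A$ be a binary treatment, $Y^0$ and $Y^1$ the potential outcomes, $X$ the covariates, and $Z$ the part of $X$ that defines subgroups. The group average treatment effect (GATE) is $\tau(z)=\E(Y^1-Y^0\mid Z=z)$.

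Inverse probability weighting (IPW) and its augmented version (AIPW) are the standard estimators of $\tau(z)$ (Abrevaya et al., 2015; Lee et al., 2017). Both are unstable when propensity scores approach zero or one. Wu et al.\ (2025) therefore proposed to impute the missing potential outcomes by nearest-neighbor matching and then smooth over $Z$. With $p$ covariates and $N$ units, their error bound contains a term $N^{-1/p}$. They reduce it with fitted outcome regressions, at the cost of extrapolation. None of the six estimators they compare is at once doubly robust, robust to extreme propensity scores and free of extrapolation.

That comparison raises three questions. How much accuracy must be lost to extreme propensity scores? How much more is lost by refusing to extrapolate? And how much is lost by not using the propensity score at all? The answers depend on what is assumed about the outcome regressions, and earlier optimality results for random designs treat one model at a time.

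In this article, we answer the three questions, up to logarithmic factors, for all bounded convex outcome models that are not contained in a line. The model enters only through its widths $\eps_m$, which invert its fat-shattering dimension. Overlap enters only through a function $\Omega(u)$, which bounds the share of the population that can lie in a region where one treatment arm has mass $u$.
\begin{itemize}
\item When the propensity score and the covariate distribution are restricted only by $\Omega$, the minimax error in a subgroup of $n$ units is, up to logarithms,
\begin{equation}\label{psi}
\Psi_n=\max_{1\le m\le n}\ (\eps_m+m^{-1/2})\,\Omega(m/n).
\end{equation}
One matching estimator with nonnegative weights attains this for all $\Omega$ simultaneously, as does the length of a finite-sample confidence interval (Theorems \ref{upper} and \ref{lower}). Theorem \ref{cont} treats a continuous $Z$ with smoothness at most two.
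\item Under further conditions on the widths, the inverse propensity moments and the richness of the model, the same estimator is efficient in a fixed subgroup. It then also remains consistent when the outcome model is wrong (Proposition \ref{eff}).
\item For every covariate distribution and propensity score, a bias-corrected estimator with signed weights has risk at most a logarithmic multiple of $\kappa_n(R^{or}_n+n^{-1/2})$. Here $R^{or}_n$ is the minimax risk of an oracle who knows both, and
\begin{equation}\label{kappa}
\kappa_n=1+\max_{1\le m\le n}\sqrt m\,\eps_m .
\end{equation}
No estimator improves on the factor $\kappa_n$ by more than a logarithm (Theorem \ref{oracle}).
\end{itemize}
Table \ref{tab} lists some instances. The two estimators are versions of existing proposals, reviewed in Section \ref{look}. The contribution is the pair of characterizations (\ref{psi}) and (\ref{kappa}).

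\begin{table}[t]
\centering\small
\caption{Instances of the results for bounded models, up to logarithmic factors. The tails satisfy $\P\{\min(\pi,1-\pi)\le t\}\lesssim t^\gamma$, and $\theta=\gamma/(1+\gamma)$. Strict overlap corresponds to $\theta=1$.}
\label{tab}
\begin{tabular}{l|ccc}
\toprule
Outcome model & Width $\eps_m$ & Minimax error & Value of knowing $\pi$\\ \midrule
H\"older-$\beta$ on $[0,1]^p$ & $m^{-\beta/p}$ & $n^{-\min(1/2,\,\beta/p,\,\theta)}$ & $n^{(1/2-\beta/p)_+}$\\
Convex and Lipschitz on $[0,1]^p$ & $m^{-2/p}$ & $n^{-\min(1/2,\,2/p,\,\theta)}$ & $n^{(1/2-2/p)_+}$\\
$d$ strata, $2\le d\le n$ & $\I(m\le d)$ & $n^{-1/2}+(d/n)^\theta$ & $\sqrt d$\\
Ball of a bounded kernel of rank $\ge2$ & $\lesssim m^{-1/2}$ & $n^{-\min(1/2,\,\theta)}$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{back} gives the setup and reviews earlier work. Section \ref{meth} presents the estimators and their theory. Sections \ref{ex} and \ref{app} work out examples, and Section \ref{concl} concludes. Proofs of the results in Section \ref{meth} are in the Supplementary Material.

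\section{Background}\label{back}

\subsection{Setup}

We begin with a subgroup of positive probability, such as a level of a discrete $Z$, an interval of a continuous $Z$, or the whole population. Except in Proposition \ref{caveat} and Theorem \ref{cont}, all distributions are those within the subgroup. We observe $n\ge3$ independent copies of $(X,A,Y)$, where $Y=AY^1+(1-A)Y^0$ and $X$ takes values in a standard Borel space $\mathcal X$. The target is $\tau=\E(Y^1-Y^0)$. Write
\[
\mu_a(x)=\E(Y^a\mid X=x),\qquad \pi_a(x)=\P(A=a\mid X=x),\qquad \pi=\pi_1 .
\]
We call the law of $(X,A)$ the design. The letters $c$ and $C$ denote positive constants, which are universal unless stated otherwise.

\begin{assumption}[outcome model]\label{a1}
(i) $A$ is independent of $(Y^0,Y^1)$ given $X$. (ii) $|Y^0|,|Y^1|\le2$. (iii) $\mu_0,\mu_1\in\cF$, where $\cF$ is a known convex set of measurable functions from $\mathcal X$ to $[-1,1]$.
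\end{assumption}

We take $\cF$ to be pointwise separable, so that suprema over it are measurable. It need not be symmetric, and it may depend on $n$.

The $m$th \emph{width} $\eps_m$ is the supremum of all $t>0$ for which there are points $x_1,\dots,x_m$ and $f_0\in\cF$ with
\begin{equation}\label{cube}
(f_0(x_i))_{i\le m}+[-t,t]^m\ \subset\ \{(f(x_i))_{i\le m}:f\in\cF\}.
\end{equation}
It is zero if there is no such $t$. Clearly $1\ge\eps_1\ge\eps_2\ge\cdots$. Also $\eps_2>0$ unless $\cF$ is contained in a line.

An \emph{overlap function} is a concave nondecreasing map $\Omega:[0,\infty)\to[0,1]$ with $\Omega(u)\ge\min(1,4u)$.

\begin{assumption}[overlap]\label{a2}
For $a=0,1$ and every measurable $y:\mathcal X\to[0,1]$,
\[
\E\{y(X)\}\le\Omega\big(\E\{y(X)\pi_a(X)\}\big).
\]
\end{assumption}

Every design satisfies Assumption \ref{a2} for some $\Omega$. Strict overlap, $\pi_a\ge\eta$ with $\eta\le1/4$, is the case $\Omega(u)=\min(1,u/\eta)$. The tail condition $\P(\pi_a\le t)\lesssim t^\gamma$ is equivalent, up to constants, to $\Omega(u)=\min(1,Cu^{\gamma/(1+\gamma)})$. One direction follows from $\E y\le\E(y\pi_a)/t+\P(\pi_a\le t)$, and the other from taking $y=\I(\pi_a\le t)$. The requirement $\Omega(u)\ge\min(1,4u)$ says that all propensity scores in $[1/4,3/4]$ are allowed.

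Let $\cP(\cF,\Omega)$ be the set of distributions satisfying Assumptions \ref{a1} and \ref{a2}. We use (\ref{psi}) for all real $n\ge3$, with $m$ an integer.

\subsection{A closer look at previous results}\label{look}

\subsubsection{Matching and balancing methods}

The theory of nearest-neighbor matching rests on smoothness of $\mu_a$ (Abadie and Imbens, 2006, 2011; Lin et al., 2023; Viel et al., 2025). Matching for balance instead chooses weights to equate the means of a class of functions (Wang and Zubizarreta, 2019; Kallus, 2020). Our first estimator is an instance of the generalized optimal matching of Kallus. Bruns-Smith and Feller (2022) study the duality for such weights.

Our second estimator is a version of the minimax affine estimator of Donoho (1994). Armstrong and Koles\'ar (2021) show that this approach is nearly optimal for convex models \emph{conditionally} on the observed covariates and treatments. Conditional optimality does not give the size of the risk. Nor does it exclude unconditional procedures that are far more accurate, as IPW can be when $\pi$ is known (Robins and Ritov, 1997). Hirshberg et al.\ (2019) and Hirshberg and Wager (2021) give upper bounds and prove efficiency for minimax linear weights under Donsker-type conditions.

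\subsubsection{Optimality results}

Lower bounds for H\"older models under strict overlap are due to Robins et al.\ (2009) and, for conditional effects, Kennedy et al.\ (2024). For $d$ strata under strict overlap, Zeng et al.\ (2024) show that the minimax error is $n^{-1/2}+d/n$ up to a logarithm. Our lower bound builds on their use of moment matching and on that of Wu and Yang (2019). Khan and Tamer (2010), Ma and Wang (2020) and Dorn (2025) analyze rates and inference under weak overlap.

The closest result to Theorem \ref{oracle} is that of Mou et al.\ (2023). For balls in a reproducing kernel Hilbert space, under regularity conditions, they show that an estimator ignoring $\pi$ is within a constant of the oracle risk. They observe that this fails for rough H\"older classes. Theorem \ref{oracle} loses logarithms, but it places no condition on the design and locates the boundary between these two behaviors among bounded convex models. Fat shattering also appears in Mou et al.\ (2022), who study finite-sample efficiency when $\pi$ is known.

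\subsection{Caveat: matches must be chosen for the subgroup}

Wu et al.\ (2025) form the matches before the subgroup is specified. No choice of metric can then remove the term $N^{-1/p}$, even in a randomized experiment whose outcome depends on a single covariate.

\begin{proposition}\label{caveat}
Let $X$ be uniform on $[0,1]^p$ and $\pi=1/2$, with $N\ge2$ units. Impute each missing outcome by $\sum_jw_{ij}Y_j$ over the opposite arm, where $w_{ij}\ge0$ and $\sum_jw_{ij}=1$. Suppose the weights depend only on the covariates and treatments. Estimate a subgroup effect by the subgroup mean of the imputed differences, and by zero if this is undefined. Then there is a subgroup $S$ of probability $1/2$, defined by an interval of one covariate or its complement, such that for $Y^1=\I(X\in S)$ and $Y^0=0$ the absolute bias is at least $N^{-1/p}/44$.
\end{proposition}

\begin{proof}
Take $S=\{x:x_k\in[\ell,\ell+1/2)\bmod1\}$, whose effect is one. When the estimate is defined, it falls short of one by at least
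\[
\frac1N\sum_{i:A_i=0}\sum_jw_{ij}\,\I(X_i\in S,\ X_j\notin S).
\]
Average over uniform $k\le p$ and $\ell\in[0,1)$. The indicator becomes $d(X_i,X_j)$, the mean over coordinates of the distance on the unit-length circle. The average shortfall is thus at least $N^{-1}\sum_{i:A_i=0}\min_{j\ne i}d(X_i,X_j)$. This remains true if some estimates are undefined, since their shortfall is one.

A $d$-ball of radius $r$ has volume at most $(2pr)^p/p!\le(2er)^p$. For $r=(2N)^{-1/p}/(2e)$, each minimum therefore exceeds $r$ with probability at least $1/2$. The average bias is at least $r/4\ge N^{-1/p}/44$.
\end{proof}

This is the averaging argument familiar from crossing numbers of spanning trees (Chazelle and Welzl, 1989). Cytrynbaum (2026) proves a related limit for matched-pair experiments. We therefore match within the subgroup, and balance its means rather than its individual pairs.

\section{Proposed method}\label{meth}

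\subsection{Matching-based estimator}\label{s31}

\subsubsection{Method}

Let $n_a$ be the size of arm $a$, and let $\|\cdot\|$ be the Euclidean norm.

\smallskip
{\bf Step 1 (Matching).} For each arm $a$, consider match counts $K_j\ge0$, indexed by $\{j:A_j=a\}$, with $\sum_jK_j=n_{1-a}$. Choose them to minimize $I_a(K)+\|K\|/n$, where
\[
I_a(K)=\sup_{f\in\cF}\ \frac1n\Big|\sum_{i:A_i\ne a}f(X_i)-\sum_{j:A_j=a}K_jf(X_j)\Big|.
\]
This is a convex program. Write $G_a$ for its minimum and $I_a$ for the imbalance at the minimizer.

\smallskip
{\bf Step 2 (Estimation of GATE).} Impute each missing $Y_i^a$ by $\sum_{j:A_j=a}K_jY_j/n_{1-a}$ and average the differences. This gives
\[
\hat\tau^{match}=\sum_{j=1}^n(2A_j-1)\,w_jY_j,\qquad w_j=\frac{1+K_j}{n}.
\]
If an arm is empty, set $\hat\tau^{match}=0$, $w=0$ and $I_a=G_a=2$ for both arms.

\smallskip
Each potential outcome mean is estimated by a convex combination of observed outcomes, so there is no extrapolation. To obtain actual pairs, one may draw each unit's match independently with probabilities $K_j/n_{1-a}$. This adds a centered error of variance at most $4/n$, which does not affect Theorem \ref{upper}(a).

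\subsubsection{Theoretical analysis}

\begin{theorem}[Upper Bound]\label{upper}
For every $\cF$, every overlap function $\Omega$ and every distribution in $\cP(\cF,\Omega)$, the following hold.

(a) $\E|\hat\tau^{match}-\tau|\le C\,\Psi_n\log^3n$.

(b) For $\alpha\in(0,1)$, the interval
\[
\hat\tau^{match}\pm\Big[I_0+I_1+\sqrt{8\log(4/\alpha)}\,\big(\|w\|+n^{-1/2}\big)\Big]
\]
covers $\tau$ with probability at least $1-\alpha$. Its expected length is at most $C\sqrt{\log(4/\alpha)}\,\Psi_n\log^3n$.
\end{theorem}

Neither the estimator nor the interval uses $\Omega$. The next result shows that no procedure does much better, even one that knows $\Omega$, is nonlinear in the outcomes and extrapolates freely.

\begin{theorem}[Lower Bound]\label{lower}
For every $\cF$, every overlap function $\Omega$ and every estimator $\tilde\tau$, some distribution in $\cP(\cF,\Omega)$ satisfies
\[
\P\big(|\tilde\tau-\tau|\ge c\,\eps_2\Psi_n/\log n\big)\ge1/4.
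\]
Every interval with coverage at least $0.9$ throughout $\cP(\cF,\Omega)$ has worst-case expected length at least $c\,\eps_2\Psi_n/\log n$.
\end{theorem}

Together, the two theorems give
\[
\frac{c\,\eps_2}{\log n}\,\Psi_n\ \le\ \inf_{\tilde\tau}\sup_{\cP(\cF,\Omega)}\E|\tilde\tau-\tau|\ \le\ \sup_{\cP(\cF,\Omega)}\E|\hat\tau^{match}-\tau|\ \le\ C\,\Psi_n\log^3n .
\]
The formula has a simple reading. A region containing only about $m$ treated units may hold a share $\Omega(m/n)$ of the population. Within that region, noise costs $m^{-1/2}$ and confounding costs $\eps_m$. The worst region sets the rate.

Fix $\Omega$ and a class $\cF$ with $\eps_2>0$. Since $\Psi_n\ge\max\{\eps_n,\Omega(1/n)\}$, it follows from (\ref{psi}) that the minimax error is $n^{-1/2+o(1)}$ if and only if
\[
\eps_m\le m^{-1/2+o(1)}\ \ (m\to\infty)\qquad\text{and}\qquad\Omega(u)\le u^{1/2-o(1)}\ \ (u\to0).
\]
The first condition is the Donsker threshold for the outcome model. It is thus necessary, at the level of exponents, when the propensity score is not modeled.

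The lower bound is a worst case over designs, and its least favorable covariate distributions are discrete. Particular designs can be easier, which is the subject of Section \ref{s32}.

\medskip
Next, we consider a continuous subgroup variable. Let $X=(Z,V)$ with $Z\in[0,1]$, and observe $N$ units from the whole population. Fix $z\in(0,1)$ and $s\in(0,2]$, and put $h_0=\min(z,1-z)$. For $s\le1$, call a function $s$-smooth if it is H\"older-$s$ with constant one. For $s>1$, require its derivative to be bounded by one and H\"older-$(s-1)$ with constant one.

\begin{assumption}[continuous subgroup variable]\label{a3}
Assumptions \ref{a1}(i)--(ii) hold, and:
(i) $Z$ has a density between $1/2$ and $2$;
(ii) $\mu_a(z',\cdot)\in\cF$ for all $a$ and $z'$, where $\cF$ is now a convex class of $[-1,1]$-valued functions of $V$;
(iii) $\tau(\cdot)$ and all the functions $\mu_a(\cdot,v)$ are $s$-smooth;
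(iv) Assumption \ref{a2} holds conditionally on $Z$.
\end{assumption}

For a bandwidth $h$, apply Steps 1 and 2 in each of the windows $[z-h,z)$ and $[z,z+h]$. In each window, balance the functions that are linear in $Z$ and belong to $\cF$ at both endpoints. Average the two estimates with the convex weights that make the two sample means of $Z$ average to $z$, and return zero if a window is empty. Finally, choose $h$ among the values $2^{-l}h_0\ge3/N$, $l\ge0$, to minimize
\[
U(h)=h^s+\sum_{\pm}\Big\{G_0^\pm+G_1^\pm+\sqrt{\log N/\max(n_\pm,1)}\Big\}.
\]
Here $\pm$ indexes the windows and $n_\pm$ are their sizes. The resulting estimator $\hat\tau(z)^{match}$ again has nonnegative weights that use neither the outcomes nor $\Omega$.

\begin{theorem}[Continuous Subgroup Variable]\label{cont}
Let $N\ge3/h_0$ and $r_N=\min_{3/N\le h\le h_0}(h^s+\Psi_{Nh})$. With suprema taken over all distributions satisfying Assumption \ref{a3},
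\[
\frac{c\,\eps_2}{\log N}\,r_N\le\inf_{\tilde\tau}\sup\E|\tilde\tau-\tau(z)|\le\sup\E|\hat\tau(z)^{match}-\tau(z)|\le C\,r_N\log^3N,
\]
where $c$ and $C$ depend only on $s$ and $z$.
\end{theorem}

For example, $\Psi_n\asymp n^{-\rho}$ gives $r_N\asymp N^{-s\rho/(s+\rho)}$. The usual rate $N^{-s/(2s+1)}$ is the case $\rho=1/2$.

We now return to a fixed subgroup. In the regular case the logarithms disappear, and the estimator is efficient without any bias correction.

\begin{proposition}[Connection to the IPW and AIPW Estimators]\label{eff}
Fix $\cF$ and a distribution satisfying Assumptions \ref{a1}(i)--(ii). Suppose that, for some $\eta>0$, $\eps_m=O(m^{-1/2-\eta})$ and $\E\{\pi_a(X)^{-1-\eta}\}<\infty$ for $a=0,1$. Suppose also that the linear span of $\cF$ is dense in $L^2$ of the law of $X$.

(a) $n^{-1}\sum_j\{1+K_j-1/\pi_{A_j}(X_j)\}^2\to0$ and $\hat\tau^{match}\to\tau$ in probability, whether or not $\mu_0,\mu_1\in\cF$.

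(b) If $\mu_0,\mu_1\in\cF$, then
\[
\hat\tau^{match}=\frac1n\sum_{j=1}^n\Big[\mu_1(X_j)-\mu_0(X_j)+\frac{(2A_j-1)\{Y_j-\mu_{A_j}(X_j)\}}{\pi_{A_j}(X_j)}\Big]+o_\P(n^{-1/2}).
\]
Hence $\sqrt n(\hat\tau^{match}-\tau)$ is asymptotically normal, with variance equal to the nonparametric efficiency bound.
\end{proposition}

Proposition \ref{eff} is a counterpart, for nonnegative match counts, of the efficiency results of Hirshberg et al.\ (2019) and Hirshberg and Wager (2021).

\subsection{Bias-corrected estimator}\label{s32}

\subsubsection{Method}

For a particular design, the outcome model may justify extrapolation. To exploit this, we allow signed weights and an additive correction.

\smallskip
{\bf Step 1 (Weighting).} For real weights $w$ on arm $a$, the values
\[
\frac1n\sum_{i=1}^nf(X_i)-\sum_{j:A_j=a}w_jf(X_j),\qquad f\in\cF,
\]
form an interval. Let $b_a(w)$ be its midpoint and $I_a^{bc}(w)$ its half-length. Let $w^a$ minimize $I_a^{bc}(w)+\|w\|$, and write $G_a^{bc}$ for the minimum.

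\smallskip
{\bf Step 2 (Correction and Estimation of GATE).} Set
\[
\hat\tau^{bc}=\sum_{a=0,1}(2a-1)\Big\{\sum_{j:A_j=a}w_j^aY_j+b_a(w^a)\Big\}.
\]

\subsubsection{Theoretical analysis}

For a design $Q$, let $R_n(\tilde\tau,Q)$ be the supremum of $\E|\tilde\tau-\tau|$ over all distributions with design $Q$ that satisfy Assumption \ref{a1}. The oracle risk is $R^{or}_n(Q)=\inf_{\tilde\tau}R_n(\tilde\tau,Q)$. The estimators in this infimum may use the true propensity score and the true covariate distribution.

\begin{theorem}[Value of the Propensity Score]\label{oracle}
For every $\cF$, with suprema taken over all designs $Q$,
\[
\frac{c\,\eps_2}{\log n}\,\kappa_n\ \le\ \inf_{\tilde\tau}\sup_Q\frac{R_n(\tilde\tau,Q)}{R^{or}_n(Q)+n^{-1/2}}\ \le\ \sup_Q\frac{R_n(\hat\tau^{bc},Q)}{R^{or}_n(Q)+n^{-1/2}}\ \le\ C\,\kappa_n\log^2n .
\]
\end{theorem}

No overlap assumption is made. If $\eps_m=O(m^{-1/2})$, one estimator has risk within logarithms of $R_n^{or}(Q)+n^{-1/2}$ at every design, however extreme its propensity scores. If $\sqrt m\,\eps_m$ grows polynomially, every estimator is polynomially worse than the oracle at some design. The proof of the lower bound uses the IPW estimator as the oracle, so knowledge of $\pi$ alone produces this gap. Among bounded convex outcome models, $\kappa_n$ therefore measures the strength of the phenomenon described by Robins and Ritov (1997).

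\section{Examples}\label{ex}

If $\eps_m\asymp m^{-\rho}$ and $\Omega(u)=\min(1,Cu^\theta)$, then $\Psi_n\asymp n^{-\min(1/2,\rho,\theta)}$ and $\kappa_n\asymp n^{(1/2-\rho)_+}$. It remains to compute widths. Constants in this section may depend on the model.

\emph{Smooth and shape-constrained models.} The inclusion (\ref{cube}) yields $2^m$ functions at mutual uniform distance at least $2t$. The entropy bounds of Kolmogorov and Tikhomirov (1959) and Bronshtein (1976) then give $\eps_m\lesssim m^{-\beta/p}$ for a H\"older ball and $\eps_m\lesssim m^{-2/p}$ for bounded convex Lipschitz functions. Disjoint bumps of radius of order $m^{-1/p}$ give the reverse inequalities. In the convex case, add the bumps to a small multiple of $\|x\|^2$. Under strict overlap, this shape constraint thus permits a nearly root-$n$ rate exactly when $p\le4$.

\emph{Finite-dimensional models.} If $\cF$ lies in a linear space of dimension $d$, then $\eps_m\le\I(m\le d)$. Equality holds for the class of all $[-1,1]$-valued functions of $d$ strata. Under strict overlap, nonnegative weights therefore attain $n^{-1/2}+d/n$ up to logarithms, with no condition on the Gram matrix of the regressors.

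\emph{Kernel and additive models.} With independent random signs $\sigma_i$, (\ref{cube}) implies $t\le\E\sup_{f\in\cF}m^{-1}\sum_i\sigma_if(x_i)$. Hence $\eps_m\le m^{-1/2}$ for the unit ball of a kernel bounded by one. Now let $\cF$ be the convex hull of zero and the indicators in Proposition \ref{caveat}. These indicators have $O(pm^2)$ restrictions to $m$ points, so $\eps_m\le C\sqrt{\log(2pm)/m}$ with a universal $C$. Under strict overlap, matching within the subgroup has error $\sqrt{\log(2p)/n}$ up to powers of $\log n$. Matching before the subgroup is chosen cannot improve on $N^{-1/p}$.

\section{Application}\label{app}

Mechanism B in the simulations of Wu et al.\ (2025) has log-odds $8X_1^2+X_2^2/2-5X_3^2/4$. Here $Z=X_1$ and $X_2$ are bounded, and $X_3$ is standard normal. Thus $\pi\asymp\exp(-5X_3^2/4)$ and $\E(1/\pi\mid Z)=\infty$, so the AIPW limiting variance is infinite in this design.

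The present results still apply to bounded outcomes with such propensity scores. We have $\P(\pi\le t\mid Z)\lesssim t^{2/5}$, which gives $\Omega(u)=\min(1,Cu^{2/7})$. Take any fixed model with $\eps_2>0$ and $\eps_m=O(m^{-2/7})$, and let $s=2$. By Theorem \ref{cont}, the minimax error for $\tau(z)$ over designs with this overlap function is $N^{-1/4}$ up to logarithms, rather than $N^{-2/5}$. The matching estimator attains it without knowing the tail exponent.

\section{Conclusion}\label{concl}

For bounded convex outcome models and an unmodeled propensity score, the widths of the model and the overlap function determine the minimax error of a subgroup effect, up to logarithms. Nonnegative weights attain this error, provided that they are chosen for the subgroup. The same widths determine how much can be gained by knowing the propensity score.

Three problems remain open. Our upper and lower bounds differ by powers of $\log n$. For a nonconvex model, Theorem \ref{upper} applies to the convex hull, but the result need not be optimal. Finally, a model for the propensity score can give faster rates, and we do not characterize the minimax error for general pairs of models.

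\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74.

Abadie, A. and Imbens, G. W. (2011). Bias-corrected matching estimators for average treatment effects. \emph{J. Bus. Econom. Statist.} 29.

Abrevaya, J., Hsu, Y.-C. and Lieli, R. P. (2015). Estimating conditional average treatment effects. \emph{J. Bus. Econom. Statist.} 33.

Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM} 44.

Anthony, M. and Bartlett, P. L. (1999). \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press.

Armstrong, T. B. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89.

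Bartlett, P. L. (1998). The sample complexity of pattern classification with neural networks. \emph{IEEE Trans. Inform. Theory} 44.

Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17.

Bruns-Smith, D. and Feller, A. (2022). Outcome assumptions and duality theory for balancing weights. \emph{AISTATS}.

Chazelle, B. and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.} 4.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.

Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

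Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. \emph{J. Mach. Learn. Res.} 21.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.} 52.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14.

Lee, S., Okui, R. and Whang, Y.-J. (2017). Doubly robust uniform confidence band for the conditional average treatment effect function. \emph{J. Appl. Econometrics} 32.

Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica} 91.

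Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. \emph{J. Amer. Statist. Assoc.} 115.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.

Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

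Wang, Y. and Zubizarreta, J. R. (2019). Large sample properties of matching for balance. arXiv:1905.11386.

Wu, P., Zeng, P., Tian, Z. and Wei, S. (2025). Matching-based nonparametric estimation of group average treatment effects. arXiv:2508.18157.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\par}

\newpage
\begin{center}\bf\Large Supplementary Material\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs in Section \ref{s31}}

\subsection{Preliminaries}

Since $\Omega$ is concave and nonnegative, it is subadditive and $\Omega(\lambda u)\le\lambda\Omega(u)$ for $\lambda\ge1$. Since $\Omega(u)=1$ for $u\ge1/4$, the maximum in (\ref{psi}) is unchanged if taken over all $m\ge1$. It follows that
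\begin{equation}\label{facts}
n^{-1/2}\le\Psi_n\le2,\qquad\Psi_n\le\Psi_{n'}\le(n/n')\Psi_n\quad(3\le n'\le n).
\end{equation}

Points $x_1,\dots,x_m$ are $t$-shattered if there is $\ell\in\mathbb R^m$ such that, for each sign vector $\sigma$, some $f_\sigma\in\cF$ has $\sigma_i\{f_\sigma(x_i)-\ell_i\}\ge t$ for all $i$. The convex hull of these $2^m$ vectors then contains $\ell+[-t,t]^m$, as one sees by comparing support functions. By convexity of $\cF$, this gives $\eps_m\ge t$. Put
\[
D(t)=\#\{m\le n:\eps_m\ge t\}.
\]
Among any $2n$ points, a $t$-shattered subset has size at most $2D(t)$.

Let $\mathcal N(r)$ denote a covering number in the maximum norm. We use the following theorem of Alon et al.\ (1997); see also Anthony and Bartlett (1999, Theorem 12.8). If a class of $[-1,1]$-valued functions on $k\ge2$ points has no $(r/4)$-shattered subset of size greater than $d$, where $0<r\le1$, then $\log\mathcal N(r)\le C(1+d)\log^2(2k/r)$. Hence the restriction of $\cF$ to at most $2n$ points satisfies
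\begin{equation}\label{cover}
\log\mathcal N(r)\le C\{1+D(r/C)\}\log^2(2n/r),\qquad0<r\le1.
\end{equation}

The next lemma is a relative deviation inequality with a margin, in the style of Bartlett (1998), for unequal sampling probabilities.

\begin{lemma}\label{level}
Let $\cG\subset[0,3]^{n'}$, with $n'\le2n$, satisfy (\ref{cover}). Let $T$ be a random set of indices such that, for each fixed set $B$, $|T\cap B|$ is a sum of independent indicators. Put $e_i=\P(i\in T)$, and fix $\delta\in(0,1/2]$. With probability at least $1-1/n$, for all $g\in\cG$ and $t\in[1/n,3]$,
\begin{equation}\label{lev}
(1-\delta)\sum_{i:g_i>t}e_i\ \le\ \#\{j\in T:g_j>(1-\delta)t\}+H(t),
\end{equation}
where $H(t)=C_\delta\{1+D(t/C_\delta)\}\log^2n$.
\end{lemma}

\begin{proof}
Write $e(B)=\sum_{i\in B}e_i$. Since $1-\exp(-\delta)\ge\delta(1-\delta)$,
\[
\E\exp(-\delta|T\cap B|)\le\exp\{-\delta(1-\delta)e(B)\}.
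\]
By Markov's inequality,
\begin{equation}\label{chern}
\P\{(1-\delta)e(B)>|T\cap B|+x/\delta\}\le\exp(-x).
\end{equation}
Cover $[1/n,3]$ by $L\le C\log n$ dyadic intervals $(\ell,2\ell]$. For each, put $r=\delta\ell/3$. Let $\mathcal B_\ell$ consist of the sets $\{i:\tilde g_i>q\}$, where $\tilde g$ ranges over a minimal $r$-cover of $\cG$ and $q$ over the multiples of $r$ in $[0,2\ell]$.

Given $g\in\cG$ and $t\in(\ell,2\ell]$, choose $\tilde g$ within $r$ of $g$, and choose $q\in[t-2r,t-r]$. The corresponding set $B$ satisfies
\[
\{g>t\}\subset B\subset\{g>(1-\delta)t\}.
\]
Apply (\ref{chern}) to every $B\in\mathcal B_\ell$ with $x=\log(nL|\mathcal B_\ell|)$, and take a union bound. By (\ref{cover}), $x/\delta\le H(t)$ for $t\in(\ell,2\ell]$ if $C_\delta$ is large enough.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

We first prove that
\begin{equation}\label{EG}
\E G_a\le C\,\Psi_n\log^3n .
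\end{equation}
The argument uses Assumption \ref{a2}, boundedness and convexity of the class, and (\ref{cover}). It does not use $\mu_a\in\cF$.

Always $G_a\le3$. Let $q=\P(A=a)$. Assumption \ref{a2} with $y=1$ gives $1\le\Omega(q)\le\max(1,nq)\,\Omega(1/n)$. So arm $a$ is empty with probability at most $\exp(-nq)\le\Omega(1/n)\le\Psi_n$. It remains to bound $G_a$ when both arms are nonempty. Let $T=\{j:A_j=a\}$ and $e_i=\pi_a(X_i)$.

\smallskip
\emph{Step 1: duality.} Let $\mathcal H$ be the closure of the set of vectors
\[
\big(\vartheta f(X_i)-(1-\vartheta)f'(X_i)\big)_{i\le n},\qquad f,f'\in\cF,\quad\vartheta\in[0,1].
\]
It is the closed convex hull of the restrictions of $\cF$ and $-\cF$. The minimax theorem gives
\[
nG_a=\max_{d\in\mathcal H}\ \min_K\Big\{\sum_{i\notin T}d_i-\sum_{j\in T}K_jd_j+\|K\|\Big\}.
\]
Given $d$, continuity provides $\ell\in[-2,1]$ such that $g=(d-\ell)_+$ has $\sum_{j\in T}g_j^2=1$. Take the feasible $K$ proportional to $(g_j)_{j\in T}$. Then $\sum_{j\in T}K_j(d_j-\ell)=\|K\|$. Since $\sum_jK_j=n-|T|$, the expression in braces equals $\sum_{i\notin T}(d_i-\ell)$. Therefore
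\begin{equation}\label{dual}
nG_a\le\sup\Big\{\sum_{i\notin T}g_i:\ g\in\cG,\ \sum_{j\in T}g_j^2\le1\Big\},
\end{equation}
where $\cG=\{(d-\ell)_+:d\in\mathcal H,\ \ell\in[-2,1]\}$. This set depends only on the covariates. Covering $f$, $f'$, $\vartheta$ and $\ell$ separately shows that it satisfies (\ref{cover}), with a larger $C$.

\smallskip
\emph{Step 2: overlap in the sample.} Define
\[
\hat\Omega(u)=\max\Big\{\frac1n\sum_iy_i:\ y\in[0,1]^n,\ \frac1n\sum_ie_iy_i\le u\Big\}.
\]
For fixed $u$, let $\hat y$ be a measurable maximizer and put $y(x)=n^{-1}\sum_i\E(\hat y_i\mid X_i=x)$. Then $\E y(X)=\E\hat\Omega(u)$ and $\E\{y(X)\pi_a(X)\}\le u$. Hence
\begin{equation}\label{hatom}
\E\hat\Omega(u)\le\Omega(u).
\end{equation}

\smallskip
\emph{Step 3: integration over levels.} Apply Lemma \ref{level} conditionally on the covariates, with $\delta=1/2$. A vector $g$ feasible in (\ref{dual}) exceeds $t/2$ on at most $4t^{-2}$ indices of $T$. On the event of the lemma, $\sum_{i:g_i>t}e_i\le8t^{-2}+2H(t)$. Writing $\sum_ig_i=\int_0^3\#\{i:g_i>t\}\,dt$, we obtain
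\[
G_a\le\frac1n+\int_{1/n}^3\hat\Omega\Big(\frac{8t^{-2}+2H(t)}n\Big)dt.
\]
By (\ref{hatom}), (\ref{facts}) and subadditivity,
\[
\E G_a\le C\Psi_n+C\log^2n\int_{1/n}^3\Big\{\Omega\Big(\frac{t^{-2}}n\Big)+\Omega\Big(\frac{1+D(t/C)}n\Big)\Big\}dt.
\]
For $m=\lceil t^{-2}\rceil$ we have $t\le3m^{-1/2}$, so the first term of the integrand is at most $3\Psi_n/t$. If $m=D(t/C)\ge1$, then $t\le C\eps_m$, so the second term is at most $2C\Psi_n/t$. If $D(t/C)=0$, the second term is $\Omega(1/n)\le3\Psi_n/t$. Integration gives (\ref{EG}).

\smallskip
\emph{Step 4: the error.} Put $\bar\tau=n^{-1}\sum_i\{\mu_1(X_i)-\mu_0(X_i)\}$. Since $\mu_0,\mu_1\in\cF$,
\begin{equation}\label{dec}
\Big|\hat\tau^{match}-\bar\tau-\sum_j(2A_j-1)w_j\{Y_j-\mu_{A_j}(X_j)\}\Big|\le I_0+I_1.
\end{equation}
Given the covariates and treatments, the weights are fixed. The residuals are then independent and centered, each in an interval of length four. The terms of $\bar\tau$ lie in $[-2,2]$. Also
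\[
I_0+I_1+\|w\|\le G_0+G_1+n^{-1/2}.
\]
Part (a) and the length bound now follow from (\ref{EG}). For coverage, apply Hoeffding's inequality at level $\alpha/2$ to the weighted sum of residuals and to $\bar\tau-\tau$. \qed

\subsection{Proof of Theorem \ref{lower}}

\begin{lemma}\label{mom}
For each integer $J\ge3$, there is a pair $(\xi,\lambda)\in[1,J^2]\times\{-1,1\}$ of random variables with
\[
\E\xi^2\le C,\qquad\E\lambda\ge c,\qquad\E(\lambda\xi^l)=0\quad(1\le l\le J).
\]
\end{lemma}

\begin{proof}
Take the nodes $1^2,2^2,\dots,J^2$ together with $2,3,5$. Let $\nu(x)=\prod_{x'\ne x}x'/(x'-x)$ be the Lagrange weights for evaluation at zero. Then $\sum\nu(x)=1$ and $\sum\nu(x)x^l=0$ for $1\le l\le J$. We have
\[
\prod_{l\le J,\ l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2(J!)^2}{(J-j)!\,(J+j)!}\le2.
\]
The three extra nodes contribute a factor at most $Cj^{-6}$, so $|\nu(j^2)|\le Cj^{-6}$. For $x\in\{2,3,5\}$, the product $\prod_{l\ge1}|1-x/l^2|^{-1}$ converges, so $|\nu(x)|\le C$. Thus $\sum x^2|\nu(x)|\le C$. Draw $\xi$ with probabilities proportional to $|\nu|$, and let $\lambda$ be the sign of $\nu(\xi)$.
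\end{proof}

To prove the theorem, we may assume $\eps_2>0$.

\smallskip
\emph{Step 1: a family of distributions.} Let $k\ge1$, $0<t<\eps_{k+1}$ and $0<u\le1/(4k)$. Put $b=\Omega(ku)/(2k)$, so that $b\ge2u$. Choose points $x_0,\dots,x_k$ and $f_0$ as in (\ref{cube}). For parameters $\xi_i\ge1$ and $\lambda_i\in\{-1,1\}$, define unnormalized masses and means by
\[
\begin{array}{c|cccc}
&\text{treated mass}&\text{control mass}&\mu_0&\mu_1\\ \hline
x_0&1/2&1/2&f_0(x_0)&f_0(x_0)\\
x_i,\ 1\le i\le k&u\xi_i&u\xi_i+b&f_0(x_i)&f_0(x_i)+t\lambda_i
\end{array}
\]
By (\ref{cube}), $\mu_1$ is the restriction of a member of $\cF$. Let the potential outcomes take values in $\{-2,2\}$, independently of $A$ given $X$. The total mass is $1+\Sigma$, and after normalization $\tau=\Delta/(1+\Sigma)$, where
\[
\Sigma=\sum_{i=1}^k(2u\xi_i+b),\qquad\Delta=t\sum_{i=1}^k(2u\xi_i+b)\lambda_i .
\]
Assumption \ref{a2} holds for $a=0$, because $\pi_0\ge1/2$. For $a=1$, put $q=\E(y\pi)$. Since $\xi_i\ge1$, concavity gives
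\begin{equation}\label{ov}
\E y=2q+\frac{b}{1+\Sigma}\sum_{i=1}^ky(x_i)\le2q+\min(kb,\,bq/u)\le2q+\Omega(q)/2.
\end{equation}
This is at most $\Omega(q)$ when $q\le1/4$, and otherwise $\Omega(q)=1$. So the whole family lies in $\cP(\cF,\Omega)$.

\smallskip
\emph{Step 2: reduction to testing.} Consider the Poisson process whose intensity is $10n$ times the unnormalized law of $(X,A,Y)$. Suppose two priors, labeled $+$ and $-$, and a number $\Delta_0>0$ satisfy the following.
\begin{itemize}
\item[(i)] Under prior $\pm$, with probability at least $0.98$, $\Sigma\le1$ and $\Delta_0/2\le\pm\Delta\le2\Delta_0$.
\item[(ii)] The two mixture laws of the process are within $0.01$ in total variation.
\end{itemize}
The process has fewer than $n$ points with probability at most $\exp(-5n)<0.01$. Otherwise, $n$ of its points chosen at random are an independent sample from the normalized law. Apply $\tilde\tau$ to them and guess the prior from its sign.

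By (ii), the guess is wrong with probability at least $0.49$ under one of the priors. Hence, for some parameter in the event in (i), $\tilde\tau$ has the wrong sign or is zero with probability at least $0.46$. For that parameter,
\begin{equation}\label{test}
\P(|\tilde\tau-\tau|\ge\Delta_0/4)\ge1/4.
\end{equation}

\smallskip
\emph{Step 3: the noise term.} Let $1\le m\le n$. Take $k=1$, $u=m/(4n)$, $\xi_1=1$, $\lambda_1=\pm1$ and $t=c_0\eps_2m^{-1/2}$. Condition (i) holds with
\[
\Delta_0=t(2u+b)\ge c\,\eps_2m^{-1/2}\Omega(m/n).
\]
The two processes differ only in the treated outcomes at $x_1$, whose expected number is $10nu$. The two probabilities of $Y=2$ there lie in $[1/4,3/4]$ and differ by $t/2$. The Kullback--Leibler divergence is thus at most $Cnut^2\le Cc_0^2$. Pinsker's inequality gives (ii) for a small universal $c_0$.

\smallskip
\emph{Step 4: the width term.} Let $k_0<m\le n$ and $\eps_m>0$, where $k_0$ is a large universal constant. Take
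\[
k=m-1,\qquad t=\eps_m/2,\qquad J=\lceil\log_2(100n)\rceil,\qquad u=\frac{c_1}{nJ},
\]
with $c_1$ a small universal constant. Under prior $\pm$, let the $(\xi_i,\lambda_i)$ be independent copies of $(\xi,\pm\lambda)$ from Lemma \ref{mom}.

Since $\E(\lambda\xi)=0$, we have $\E\Delta=\pm\Delta_0$ with
\[
\Delta_0=tkb\,\E\lambda\ge c\,\eps_m\Omega(ku)\ge c\,\eps_m\Omega(m/n)/\log n.
\]
Because $2u\le b$, the variance of $\Delta$ is at most $Ct^2kb^2\le C\Delta_0^2/k$. Also $kb\le1/2$ and $\E(2u\sum_i\xi_i)\le Cc_1$. The Chebyshev and Markov inequalities give (i).

For (ii), split the control process at $x_i$ into independent parts of masses $u\xi_i$ and $b$. Revealing this split can only increase the distance. The parts of mass $b$ and the process at $x_0$ do not depend on the parameters, so they can be discarded.

What remains at $x_i$ is a Poisson number of points with mean $\rho\xi_i$, where $\rho=20nu$. Given their number, their treatments and outcomes have a law depending on $\lambda_i$ but not on $\xi_i$. If there are no points, nothing about $\lambda_i$ is observed. The distance between the two mixtures at $x_i$ is therefore at most
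\[
\sum_{j\ge1}\Big|\E\Big\{\lambda\exp(-\rho\xi)\frac{(\rho\xi)^j}{j!}\Big\}\Big|
\le\sum_{l\ge1}\frac{(2\rho)^l}{l!}\,|\E(\lambda\xi^l)|
\le\sum_{l>J}\frac{(40c_1J)^l}{l!}\le2^{-J}.
\]
The first inequality expands the exponential. The second uses Lemma \ref{mom}, and the third uses $l!\ge(l/e)^l$ and $c_1\le1/(80e)$. The processes at different points are independent under each mixture, so the total distance is at most $k2^{-J}\le0.01$.

\smallskip
\emph{Step 5: conclusion.} Let $m$ attain the maximum in (\ref{psi}). If $m\le k_0$ or $\eps_m\le m^{-1/2}$, use Step 3, recalling that $\eps_m\le1$. Otherwise use Step 4. In both cases $\Delta_0\ge c\,\eps_2\Psi_n/\log n$, and (\ref{test}) proves the first claim.

For an interval, let $\tilde\tau$ be its midpoint, or zero if it is empty or unbounded. By (\ref{test}) and the coverage requirement, its length is at least $\Delta_0/4$ with probability at least $0.15$. \qed

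\subsection{Proof of Theorem \ref{cont}}

\emph{Upper bound.} Fix a window. Given its size, its units are independent draws from the conditional distribution on the window. That distribution satisfies Assumption \ref{a2}, by Assumption \ref{a3}(iv) and Jensen's inequality. The balanced class is convex and bounded by one. Its covering numbers are at most the squares of those of $\cF$, so it satisfies (\ref{cover}). Hence (\ref{EG}) applies in the window.

The window has fewer than $Nh/4$ units with probability at most $\exp(-Nh/16)\le C\Psi_{Nh}$, and always $U(h)\le C\sqrt{\log N}$. Together with (\ref{facts}), this gives
\begin{equation}\label{EU}
\E U(h)\le C(h^s+\Psi_{Nh})\log^3N.
\end{equation}
When $Nh\le12$ this bound is immediate, because then $\Psi_{Nh}\ge12^{-1/2}$.

By Assumption \ref{a3}(iii), each $\mu_a$ is uniformly within $Ch^s$ of its linear interpolant between the endpoints of a window. The interpolant belongs to the balanced class. The weights in each arm are nonnegative and sum to one, so (\ref{dec}) holds with $Ch^s$ added to the right side.

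By Hoeffding's inequality, the following holds with probability at least $1-1/N$. In every nonempty window of the grid, the sample means of $Z$ and of $\mu_1(X)-\mu_0(X)$ are within $C\sqrt{\log N/n_\pm}$ of their population values. The population effect in a window $S$ is
\[
\tau(z)+\tau'(z)\{\E(Z\mid Z\in S)-z\}+O(h^s),
\]
with the linear term omitted when $s\le1$. The convex combination of the two windows cancels the linear terms, up to the sampling error in the means of $Z$.

The selected bandwidth $\hat h$ depends only on covariates and treatments. On the above event, the conditional mean absolute error given these is therefore at most $CU(\hat h)=C\min_hU(h)$. This also holds when a window or arm is empty, since then $U\ge2$. The error is always bounded. Taking expectations and using (\ref{EU}) proves the upper bound, because restricting $h$ to the grid changes $r_N$ by at most a constant factor.

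\smallskip
\emph{Lower bound.} Fix $h\in[3/N,h_0]$ and put $n=Nh$. Let $\phi(z')=\phi_0\{(z'-z)/h\}$, where $\phi_0$ is a fixed smooth function into $[0,1]$, supported on $[-1/2,1/2]$, with $\phi_0(0)=1$.

Use the construction for Theorem \ref{lower}, with $x_0,\dots,x_k$ as values of $V$. At $Z=z'$, multiply the masses at $x_1,\dots,x_k$ by $\phi(z')$. Integrate over $z'\in[0,1]$ with respect to Lebesgue measure and normalize. The functions $\mu_a$ do not depend on $z'$. The density of $Z$ is proportional to $1+\phi\Sigma$, so it lies in $[1/2,2]$ when $\Sigma\le1$. The argument in (\ref{ov}) holds given $Z$, with $\phi/(1+\phi\Sigma)$ in place of $1/(1+\Sigma)$. Finally,
\[
\tau(z')=\frac{\phi(z')\,\Delta}{1+\phi(z')\Sigma},
\]
which is $s$-smooth when $\Sigma\le1$ and $|\Delta|\le ch^s$.

Decrease $t$ if necessary so that $2\Delta_0\le ch^s$. Then all parameters in the event in (i) satisfy Assumption \ref{a3}. Use the Poisson process with $10N$ times the unnormalized intensity. The expected counts at $x_1,\dots,x_k$ are at most those used before, because $N\int\phi\le n$. The values of $Z$ attached to these points have a density proportional to $\phi$, whatever the parameters. So (ii) still holds, and Step 2, now extracting $N$ points, bounds the minimax risk below by
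\[
c\min\{h^s,\ \eps_2\Psi_{Nh}/\log N\}.
\]
By (\ref{facts}), $\Psi_{Nh}$ is continuous in $h$, and $\Psi_3\ge1\ge(3/N)^s$. If $h^s=\Psi_{Nh}$ for some $h$, then $r_N\le2h^s$ and we use that $h$. Otherwise $\Psi_{Nh_0}>h_0^s$, and we use $h=h_0$ together with $r_N\le3$. \qed

\subsection{Proof of Proposition \ref{eff}}

Constants here may depend on $\cF$ and on the distribution. We use the notation from the proof of Theorem \ref{upper} and fix $\delta\in(0,1/2]$. Work on the event of Lemma \ref{level}, with both arms nonempty. Let $g$ be feasible in (\ref{dual}), and put $k(t)=\#\{j\in T:g_j>(1-\delta)t\}$. Integrals are over $[1/n,3]$.

Integrating (\ref{lev}) gives $\sum_{j\in T}g_j\ge(1-\delta)^2\sum_ie_ig_i-1-\int H$. Hence, with $\beta_i=1-(1-\delta)^2e_i\in[0,1]$,
\[
\sum_{i\notin T}g_i\le\sum_i\beta_ig_i+1+\int H(t)\,dt.
\]
Set $\vartheta(t)=k(t)/\{k(t)+H(t)\}$ and $g_i'=\int\vartheta(t)\I(g_i>t)\,dt$. Then $(g_i')^2\le2\int t\,\vartheta(t)\I(g_i>t)\,dt$, and (\ref{lev}) yields
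\[
\sum_ie_i(g_i')^2\le\frac2{1-\delta}\int t\,k(t)\,dt\le(1-\delta)^{-3}.
\]
Also by (\ref{lev}), the vector $y_i=\{1-\vartheta(t)\}\I(g_i>t)$ has $\sum_ie_iy_i\le2H(t)$. Therefore
\[
\sum_i(g_i-g_i')\le1+n\int\hat\Omega\{2H(t)/n\}\,dt.
\]
The Cauchy--Schwarz inequality, applied to $\sum_i\beta_ig_i'$, now gives
\begin{equation}\label{sharp}
G_a\le\frac{(1-\delta)^{-3/2}}{n}\Big(\sum_i\frac{\beta_i^2}{e_i}\Big)^{1/2}+\frac2n+\int\Big[\frac{H(t)}n+\hat\Omega\Big\{\frac{2H(t)}n\Big\}\Big]dt.
\end{equation}

By H\"older's inequality, Assumption \ref{a2} holds with $\Omega(u)=\min(1,Cu^\theta)$, where $\theta=(1+\eta)/(2+\eta)>1/2$. Also $1+D(t/C_\delta)\le C_\delta'\min(n,t^{-\zeta})$ on $[1/n,3]$ for some $\zeta<2$. Choose $\theta'\in(1/2,\theta]$ with $\zeta\theta'<1$. By (\ref{hatom}), the integral in (\ref{sharp}) has expectation $O(n^{-\theta'}\log^2n)=o(n^{-1/2})$.

Write $\langle f,f'\rangle_a=\E(\pi_aff')$, with norm $\|\cdot\|_a$, and let $r=(1-\pi_a)/\pi_a$. Apply the law of large numbers in (\ref{sharp}) and then let $\delta\to0$. This gives
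\begin{equation}\label{lim}
\sqrt n\,I_a+\|K\|/\sqrt n\le\|r\|_a+o_\P(1).
\end{equation}
In particular $I_a\to0$. For each $\varphi$ in the span of $\cF$, it follows that $n^{-1}\sum_{j\in T}K_j\varphi(X_j)\to\langle r,\varphi\rangle_a$ in probability. Expanding the square and using (\ref{lim}),
\[
\frac1n\sum_{j\in T}\{K_j-\varphi(X_j)\}^2\le\|r-\varphi\|_a^2+o_\P(1).
\]
The right side can be made arbitrarily small, by first truncating $r$ and then using density of the span. Hence $n^{-1}\sum_{j\in T}\{K_j-r(X_j)\}^2\to0$ in probability. By the Cauchy--Schwarz inequality, $\hat\tau^{match}$ differs by $o_\P(1)$ from the IPW estimator with the true propensity score. This proves (a).

It also follows that $\|K\|/\sqrt n\to\|r\|_a$, so (\ref{lim}) gives $\sqrt n\,I_a\to0$. In (\ref{dec}), replacing $w_j$ by $1/\{n\pi_{A_j}(X_j)\}$ changes the sum by a conditionally centered term with conditional variance $o_\P(1/n)$. This proves (b). \qed

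\section{Proofs in Section \ref{s32}}

\subsection{Proof of Theorem \ref{oracle}}

\emph{Step 1: duality.} Let $\cD=\{(f-f')/2:f,f'\in\cF\}$, a symmetric convex class. Let $T=\{j:A_j=a\}$, and let $\P_n$ denote the sample mean. Then
\[
I_a^{bc}(w)=\sup_{d\in\cD}\Big\{\P_nd-\sum_{j\in T}w_jd(X_j)\Big\}.
\]
The infimum over $w$ of $\|w\|-\sum_{j\in T}w_jd(X_j)$ is zero if $\sum_{j\in T}d(X_j)^2\le1$, and is $-\infty$ otherwise. The minimax theorem, applied to the closure of the restriction of $\cD$, gives
\[
G_a^{bc}=\sup\{\P_nd:d\in\hat\cD\},\qquad\hat\cD=\Big\{d\in\cD:\sum_{j\in T}d(X_j)^2\le1\Big\}.
\]
The closure does not change this supremum, because any $d\in\cD$ may be shrunk toward zero.

Define
\[
\omega_a=\sup\{\E d(X):d\in\cD,\ n\E(\pi_ad^2)\le1\},\qquad\Lambda^2=\sup_{d\in\hat\cD}n\E(\pi_ad^2),
\]
where the expectations are over a fresh $X$. Rescaling $d$ by $1/\max(1,\Lambda)$ shows that
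\begin{equation}\label{Gbc}
G_a^{bc}\le\sup_{d\in\cD}(\P_nd-\E d)+\max(1,\Lambda)\,\omega_a.
\end{equation}

\emph{Step 2: the two random terms.} By (\ref{kappa}), $D(t)\le\kappa_n^2/t^2$. The restrictions of $\cD$ and of $\{|d|:d\in\cD\}$ satisfy (\ref{cover}). Symmetrization and Dudley's entropy bound, truncated at $1/n$, give
\begin{equation}\label{dud}
\E\sup_{d\in\cD}(\P_nd-\E d)\le\frac Cn+\frac C{\sqrt n}\int_{1/n}^1\frac{\kappa_n\log n}{r}\,dr\le\frac{C\kappa_n\log^2n}{\sqrt n}.
\end{equation}
To bound $\Lambda$, take an independent sample $(X_i',A_i')_{i\le n}$ from the same design. By Jensen's inequality,
\[
\E\Lambda^2\le\E\sup_{d\in\hat\cD}\ \sum_{i:A_i'=a}d(X_i')^2.
\]
Pair the two samples by index and condition on the $2n$ observations, leaving random which member of each pair belongs to the original sample. These choices are independent and fair. Lemma \ref{level} then applies to $T$, with $e_i=1/2$ for observations in arm $a$ and $e_i=0$ for the others.

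Take $\delta=1/2$ and $g=|d|$. Multiply (\ref{lev}) by $2t$ and integrate over $[1/n,1]$. With probability at least $1-1/n$, for all $d\in\hat\cD$,
\[
\sum_{i:A_i'=a}d(X_i')^2\le\frac1n+16\sum_{j\in T}d(X_j)^2+8\int_{1/n}^1tH(t)\,dt\le C\kappa_n^2\log^3n.
\]
On the remaining event, the sum is at most $n$. Thus $\E\Lambda^2\le C\kappa_n^2\log^3n$. With (\ref{Gbc}) and (\ref{dud}), this gives
\begin{equation}\label{EGbc}
\E G_a^{bc}\le C\kappa_n(\omega_a+n^{-1/2})\log^2n.
\end{equation}

\emph{Step 3: the oracle risk.} We use the standard two-point argument (Donoho, 1994; Mou et al., 2023). Let $d=(f-f')/2$ satisfy $n\E(\pi_ad^2)\le1$. Keep the design and $\mu_{1-a}$ fixed, and take $\mu_a=(f+f')/2\pm d/2$. Both functions lie in $\cF$. Let the outcomes take values in $\{-2,2\}$.

The two probabilities of $Y=2$ lie in $[1/4,3/4]$ and differ by $d/4$. The Kullback--Leibler divergence between the samples is therefore at most $n\E(\pi_ad^2)/3\le1/3$, and their total variation distance is below $1/2$. The two effects differ by $|\E d|$. Hence $R_n^{or}(Q)\ge\omega_a/4$.

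The conditional bias of $\hat\tau^{bc}$ for $\bar\tau$ is at most $I_0^{bc}(w^0)+I_1^{bc}(w^1)$. As in Step 4 of the proof of Theorem \ref{upper},
\[
R_n(\hat\tau^{bc},Q)\le2\,\E(G_0^{bc}+G_1^{bc})+2n^{-1/2}.
\]
The upper bound now follows from (\ref{EGbc}).

\smallskip
\emph{Step 4: the lower bound.} Let $m$ attain the maximum in (\ref{kappa}), and take $\Omega(u)=\min(1,4nu/m)$. This is an overlap function, and
\[
\Psi_n\ge\eps_m+m^{-1/2}=\kappa_n/\sqrt m .
\]
By Theorem \ref{lower}, every estimator has
\[
R_n(\tilde\tau,Q)\ge\frac{c\,\eps_2\kappa_n}{\sqrt m\,\log n}
\]
at some design $Q$ satisfying Assumption \ref{a2} with this $\Omega$. Such a design has $\pi_0,\pi_1\ge m/(4n)$ almost surely. The IPW estimator with the true propensity score is then unbiased, with variance at most $32/m$. Hence $R_n^{or}(Q)+n^{-1/2}\le7/\sqrt m$, and taking the ratio completes the proof. \qed

\end{document}
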